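\documentclass[fleqn,12pt]{article}

\usepackage{mathptmx}
\usepackage{mathrsfs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{indentfirst}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{propA}{Proposition A}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oL}{\overline{L}}
\newcommand{\G}{\mathscr{G}}

\begin{document}

\begin{flushleft}
\LARGE{A short proof of the optimal defined contribution pension strategy under jumps and common shocks}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}

\noindent Zhang and Tian found the optimal strategy and the value function for a defined contribution (DC) pension plan with quadratic loss, in which the stock and the price index jump and the salary follows a Heston model with common shocks. Their proof solves six partial integro-differential equations. We prove their theorem, with misprints corrected, by completing one square and computing two moments of the salary. The argument also verifies optimality. We assume bounded deterministic coefficients, a nondegenerate excess return, nonnegative variance jumps, square integrable invested amounts, and a horizon shorter than the explosion time of the Riccati function in their formula. The last two conditions cannot be dropped. On longer horizons every admissible strategy has infinite cost if the contribution rate is bounded away from zero, and the value formula can fail if only the portfolio weights are square integrable.

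\medskip
\noindent\textbf{Keywords}

\noindent DC pension plan, Stochastic volatility, Common shock dependence, Inflation, Completion of squares, Moment explosion

\section{Introduction}

A member of a defined contribution (DC) pension plan pays a share of his or her salary into a fund, and retires on whatever the fund has grown to. The investment risk of the accumulation phase thus rests with the member. A portfolio rule for this phase has to allow for decades of uncertainty in salaries, consumer prices and asset returns.

These risks have been studied in several combinations. Guan and Liang \cite{Guan} work with stochastic interest rates and stochastic volatility, Han and Hung \cite{Han} treat inflation, and Zhang and Guo \cite{ZhangGuo} minimize a quadratic loss when both the salary and the risky assets jump. Zhang and Tian \cite{ZT} let the stock, the price index, the salary and the variance of the salary all jump, with a shock common to the last two. Their Theorem 3.1 gives the optimal strategy and the value function explicitly. Their proof, the only one we know of, inserts a trial function with six unknown coefficients into the Hamilton-Jacobi-Bellman (HJB) equation. This produces six partial integro-differential equations in time and variance, which are solved in turn by further trial functions and superposition. The proof ends with the solution of the HJB equation and contains no verification argument.

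The present paper gives a shorter proof. The variance does not enter the drift of the wealth, its quadratic variation, or its covariation with the salary. Hence the three terms of the value function that contain the wealth can be treated alone, by It\^o's product rule and one completed square, and this determines the strategy. The remaining cost is a quadratic polynomial in the salary, which no strategy affects. Its expectation supplies the other three terms. No partial differential equation has to be solved.

The tools are classical. For completion of squares in stochastic linear-quadratic control, see Yong and Zhou \cite[Chapter 6]{Yong}. The closest general results we know are those of Li and Shi \cite{LiShi}, who allow Poisson jumps and random inhomogeneous terms, and of Hu et al.\ \cite{Hu}, who apply It\^o's formula to an expression $PX^2-2KX$ and leave the rest of the cost as an expectation. We use the same device. Those works need backward stochastic differential equations, whereas here $K$ is an explicit affine function of the salary.

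As for the salary moments, the exponential-affine formula goes back to Heston \cite{Heston} and Duffie et al.\ \cite{Duffie}. Its validity is studied by Kallsen and Muhle-Karbe \cite{Kallsen} and by Keller-Ressel and Mayerhofer \cite{Keller}, and its explosion by Andersen and Piterbarg \cite{Andersen}. We prove the case we need directly, using the familiar idea that a slightly higher power yields uniform integrability. No theorem from the works above is used in our proof.

The statement in \cite{ZT} needs a few repairs, whichever proof is given. Its formulas contain misprints and are defined only until a Riccati function explodes. The variance jumps must be nonnegative, and the integrability condition has to be placed on the amount invested instead of the portfolio weight. Remarks \ref{rem:V}, \ref{rem:compare} and \ref{rem:sharp} explain these points. We also make explicit that the coefficients are bounded and that the excess return of the stock is nondegenerate.

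Section 2 recalls the model. Section 3 sets up the control problem and states the theorem, and Section 4 concludes. All proofs are in the Appendix.

\section{Model assumptions and notations}

We keep the notation of \cite{ZT}. A probability space $(\Omega,\mathscr{F},\mathbb{P})$ carries Brownian motions $W_r$, $W_S$, $W_L$, $W_V$, $W_\Pi$ and Poisson processes $N_S$, $N_L$, $N_c$, $N_V$, $N_\Pi$ with intensities $\lambda_S$, $\lambda_L$, $\lambda_c$, $\lambda_V$, $\lambda_\Pi$. The pairs $(W_r,W_\Pi)$ and $(W_L,W_V)$ have correlations $\rho_{\Pi r},\rho_{LV}\in(-1,1)$, and apart from this the ten processes are independent. Their augmented filtration is $\{\mathscr{F}_t\}$. The retirement time $T$ is fixed. All coefficients below are bounded deterministic Borel functions on $[0,T]$, and we usually omit their time argument.

\subsection{The financial market}

The cash account $S_0$, the stock $S$ and the price index $\Pi$, which is not traded, satisfy
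\begin{align*}
dS_0(t)&=S_0(t)\big[(m+\tfrac12\zeta^2)dt+\zeta dW_r\big],\\
dS(t)&=S(t-)\big[\mu_Sdt+\sigma_{SS}dW_S+\eta_SdN_S\big],\\
d\Pi(t)&=\Pi(t-)\big[\mu_\Pi dt+\sigma_\Pi dW_\Pi+\eta_\Pi dN_\Pi\big].
\end{align*}
Here $m$ and $\zeta$ are constants and $\eta_S,\eta_\Pi>-1$. The optimal strategy involves division by $\zeta^2+\sigma_{SS}^2+\lambda_S\eta_S^2$, the variance rate of the excess return, and we assume that this is bounded away from zero.

\subsection{The pension model}

The member's death time is independent of the processes above and has hazard rate $\lambda(t)\ge0$. A fraction $\xi(t)\in[0,1]$ of the salary $L$ goes into the fund. The salary and its variance $V$ satisfy
\begin{align*}
dL(t)&=L(t-)\big[\mu_Ldt+\sigma_{LS}dW_S+\sqrt{V}dW_L+\eta_{LL}dN_L+\eta_{Lc}dN_c\big],\\
dV(t)&=\kappa(\delta-V)dt+\sigma_V\sqrt{V}dW_V+\eta_{VV}dN_V+\eta_{Vc}dN_c,
\end{align*}
so that $N_c$ is the common shock. The constants $\kappa,\delta>0$ and $\sigma_V\ge0$ obey $2\kappa\delta>\sigma_V^2$, and we assume $\eta_{LL},\eta_{Lc}>-1$ and $\eta_{VV},\eta_{Vc}\ge0$.

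\begin{remark}\label{rem:V}
In \cite{ZT} the condition $\eta_{VV},\eta_{Vc}>-1$ is imposed in order to keep $V$ positive. The jumps of $V$ are additive and $V$ can be close to zero, so this purpose calls for nonnegative jumps.
\end{remark}

\section{The optimal portfolio}

If the weight $\pi$ is held in the stock, the nominal wealth follows
\[
dX(t)=X(t-)\Big[(1-\pi)\frac{dS_0(t)}{S_0(t)}+\pi\frac{dS(t)}{S(t-)}\Big]+\xi L\,dt .
\]
Let $\oX=X/\Pi$ be the real wealth, $\oL=L/\Pi$ the real salary and $u(t)=\pi(t)\oX(t-)$ the real amount in the stock. It\^o's formula gives
\begin{equation}\label{state}
d\oX(t)=\oX(t-)dA+u\,dR+\xi\oL\,dt,\qquad d\oL(t)=\oL(t-)dB,
\end{equation}
where
\begin{align*}
dA&=b_Xdt+\zeta dW_r-\sigma_\Pi dW_\Pi+j\,dN_\Pi,\\
dR&=(\mu_S-m-\tfrac12\zeta^2+\zeta\sigma_\Pi\rho_{\Pi r})dt+\sigma_{SS}dW_S-\zeta dW_r+\eta_SdN_S,\\
dB&=b_Ldt+\sigma_{LS}dW_S+\sqrt{V}dW_L-\sigma_\Pi dW_\Pi+\eta_{LL}dN_L+\eta_{Lc}dN_c+j\,dN_\Pi,\\
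b_X&=m+\tfrac12\zeta^2-\mu_\Pi+\sigma_\Pi^2-\zeta\sigma_\Pi\rho_{\Pi r},\qquad b_L=\mu_L-\mu_\Pi+\sigma_\Pi^2 .
\end{align*}
The relative jump of $1/\Pi$ is $j=-\eta_\Pi/(1+\eta_\Pi)$. Eqs.~(12) and (13) of \cite{ZT} are Eq.~\eqref{state} with the second order approximation $j=\eta_\Pi^2-\eta_\Pi$. To cover both, we let $j$ be any bounded Borel function with $j>-1$.

From now on $(\oX,\oL,V)$ starts at a time $t\in[0,T]$ from a point $(x,\ell,v)$ with $x\in\mathbb{R}$ and $\ell,v>0$. Then $\oL$ and $V$ stay positive.

\begin{definition}\label{def:adm}
A strategy is admissible if the amount $u$ is predictable and $\E\int_t^Tu(s)^2ds<\infty$.
\end{definition}

The loss is $[\alpha_1+\beta_1(\oX-X_1^*)]^2$ at retirement and $[\alpha_2+\beta_2(\oX-X_2^*)]^2$ at an earlier death, with constants $\alpha_i>0$, $\beta_i<0$ and targets $X_i^*$. Put $\gamma_i=\alpha_i-\beta_iX_i^*$ and $D(s)=e^{-\int_t^s\lambda}$. Averaging over the death time gives the cost
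\begin{equation}\label{cost}
J(u)=\E\Big[\int_t^TD(s)\lambda(s)\big(\gamma_2+\beta_2\oX(s)\big)^2ds+D(T)\big(\gamma_1+\beta_1\oX(T)\big)^2\Big].
\end{equation}
The value function is the infimum of $J$ over admissible strategies.

We need some notation. Say that a process $Y$ has drift $b$ if $Y-\int b\,ds$ is a local martingale. The drifts of $R$ and of the covariations $[R,B]$, $[R,A]$, $[R,R]$ are, in this order,
\begin{align*}
\varpi_1&=\mu_S-m-\tfrac12\zeta^2+\zeta\sigma_\Pi\rho_{\Pi r}+\lambda_S\eta_S,&
\varpi_2&=\zeta\sigma_\Pi\rho_{\Pi r}+\sigma_{SS}\sigma_{LS},\\
\varpi_3&=\zeta\sigma_\Pi\rho_{\Pi r}-\zeta^2,&
\varpi_4&=\zeta^2+\sigma_{SS}^2+\lambda_S\eta_S^2,
\end{align*}
and those of $A$, $B$, $[A,A]$, $[A,B]$ are
\begin{align*}
\mu_A&=b_X+\lambda_\Pi j,&
\mu_B&=b_L+\lambda_L\eta_{LL}+\lambda_c\eta_{Lc}+\lambda_\Pi j,\\
c_{AA}&=\zeta^2+\sigma_\Pi^2-2\zeta\sigma_\Pi\rho_{\Pi r}+\lambda_\Pi j^2,&
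c_{AB}&=\sigma_\Pi^2-\zeta\sigma_\Pi\rho_{\Pi r}+\lambda_\Pi j^2 .
\end{align*}
None of the eight depends on $V$. With $\nu=(\varpi_1+\varpi_3)/\varpi_4$, set
\begin{align*}
a_1&=2\mu_A+c_{AA}-\lambda-\nu(\varpi_1+\varpi_3),\qquad a_2=\mu_A-\lambda-\nu\varpi_1,\\
\bar a_5&=\mu_A+\mu_B+c_{AB}-\lambda-\nu(\varpi_1+\varpi_2).
\end{align*}
For $p\ge1$ and $z\in\mathbb{R}$ set
\begin{align*}
g_p(s,z)={}&pb_L+\tfrac12p(p-1)(\sigma_{LS}^2+\sigma_\Pi^2)+\kappa\delta z+\lambda_L\big[(1+\eta_{LL})^p-1\big]\\
&+\lambda_\Pi\big[(1+j)^p-1\big]+\lambda_V\big[e^{z\eta_{VV}}-1\big]+\lambda_c\big[(1+\eta_{Lc})^pe^{z\eta_{Vc}}-1\big].
\end{align*}
Finally, let $k=2\sigma_V\rho_{LV}-\kappa$ and $\omega^2=k^2-2\sigma_V^2$. As differentiation shows, the Riccati equation $\psi'=\frac12\sigma_V^2\psi^2+k\psi+1$, $\psi(0)=0$, has the solution
\begin{equation}\label{psi}
\psi(h)=\frac{2}{\omega\coth(\omega h/2)-k},\qquad 0<h<T^*.
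\end{equation}
Here $\omega$ may be imaginary, and $\omega\coth(\omega h/2)$ means $2/h$ if $\omega=0$. The explosion time $T^*$ is the first positive zero of the denominator, or $\infty$ if there is none. For example, $T^*=\infty$ when $\kappa\ge(2\rho_{LV}+\sqrt2)\sigma_V$.

\begin{theorem}\label{main}
(Main result) Under the assumptions above, let $T-t<T^*$. There is an optimal admissible strategy, unique up to $ds\times d\mathbb{P}$-null sets. At time $s$ it holds the amount $u^*(s,\oX(s-),\oL(s-))$ in the stock, where
\begin{equation}\label{ustar}
u^*(s,x,\ell)=-\nu x-\frac{\varpi_1\varphi_2+(\varpi_1+\varpi_2)\varphi_5\ell}{2\varpi_4\varphi_1}.
\end{equation}
For $x\ne0$ this is the weight
\begin{equation}\label{pistar}
\pi^*=\frac{u^*}{x}=-\frac{2\varphi_1x+\varphi_2+\varphi_5\ell}{2\varphi_1x}\cdot\frac{\varpi_1}{\varpi_4}
-\frac{\varphi_5\ell}{2\varphi_1x}\cdot\frac{\varpi_2}{\varpi_4}-\frac{\varpi_3}{\varpi_4}.
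\end{equation}
The minimal cost equals
\begin{equation}\label{value}
\varphi(t,x,\ell,v)=\varphi_1(t)x^2+\varphi_2(t)x+\varphi_3(t,v)\ell^2+\varphi_4(t)\ell+\varphi_5(t)x\ell+\varphi_6(t).
\end{equation}
The coefficients of the terms containing $x$ are
\begin{equation}\label{first}
\begin{aligned}
\varphi_1(t)&=\beta_1^2e^{\int_t^Ta_1}+\beta_2^2\int_t^T\lambda(s)e^{\int_t^sa_1}ds,\\
\varphi_2(t)&=2\beta_1\gamma_1e^{\int_t^Ta_2}+2\beta_2\gamma_2\int_t^T\lambda(s)e^{\int_t^sa_2}ds,\\
\varphi_5(t)&=2\int_t^T\xi(s)\varphi_1(s)e^{\int_t^s\bar a_5}ds,
\end{aligned}
\end{equation}
and the others are
\begin{equation}\label{second}
\begin{aligned}
\varphi_3(t,v)&=\int_t^TD(s)f_3(s)\exp\Big\{\psi(s-t)v+\int_t^sg_2\big(y,\psi(s-y)\big)dy\Big\}ds,\\
\varphi_4(t)&=\int_t^TD(s)f_4(s)e^{\int_t^s\mu_B}ds,\qquad
\varphi_6(t)=D(T)\gamma_1^2+\int_t^TD(s)f_6(s)ds,
\end{aligned}
\end{equation}
where $f_3$, $f_4$, $f_6$ are the coefficients of the polynomial
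\begin{equation}\label{F}
\begin{aligned}
F(s,\ell)&=f_3(s)\ell^2+f_4(s)\ell+f_6(s)\\
&=\xi\ell(\varphi_2+\varphi_5\ell)+\lambda\gamma_2^2-\frac{[\varpi_1\varphi_2+(\varpi_1+\varpi_2)\varphi_5\ell]^2}{4\varpi_4\varphi_1}.
\end{aligned}
\end{equation}
\end{theorem}

\emph{Proof.} This is carried out in the Appendix. $\square$

\begin{remark}\label{rem:compare}
For $j=\eta_\Pi^2-\eta_\Pi$, Eqs.~\eqref{pistar}--\eqref{second} are Eqs.~(28)--(35) of \cite{ZT}. Our $a_1$, $a_2$ and $f_3$ are the same as theirs, and our $\bar a_5$, $\mu_B-\lambda$, $\psi(s-t)$ and $g_2-\lambda$ are their $a_5+\lambda_c\eta_{Lc}$, $a_4+\lambda_c\eta_{Lc}$, $\widetilde\varphi_{32}(t;s)$ and $f_{31}$. We have made three corrections. A nonconstant $\lambda$ belongs inside the integrals in their Eqs.~(30) and (31). Their Eq.~(35) has $a_1$ in the exponents where their Eq.~(51) requires $-\lambda$. Their Eqs.~(75) and (77) have sign errors, and Eq.~\eqref{psi} is the solution of their Eq.~(71).

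The HJB statement derived in \cite{ZT} is recovered too. For almost every $t$ with $T-t<T^*$, the expression $\Psi$ in their HJB equation $\min_\pi\Psi(\pi)=0$ equals $\varpi_4\varphi_1(\pi x-u^*)^2$. This identity does not depend on the choice of admissible strategies.
\end{remark}

\begin{remark}\label{rem:sharp}
(a) The condition $T-t<T^*$ is not stated in \cite{ZT}, but it says exactly that the function $\psi$ in $\varphi_3$ exists on $[0,T-t]$. If it fails and $\inf\xi>0$, then $J(u)=\infty$ for every admissible $u$. If $\xi\equiv0$, the theorem holds on every horizon, with $\varphi_3=\varphi_4=\varphi_5=0$.

(b) Definition \ref{def:adm} is the usual one in linear-quadratic control \cite{Hu,LiShi}. Eq.~(14) of \cite{ZT} asks instead that the weight $\pi$ be square integrable. Such a weight can cost strictly less than Eq.~\eqref{value}, so the theorem would be false under that condition alone.
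\end{remark}

\section{Conclusion}

Under the assumptions of Theorem \ref{main}, the cost of an admissible strategy is the value $\varphi$ plus a weighted mean square distance from the feedback $u^*$. This one identity gives the strategy, its uniqueness and the value function of Zhang and Tian. It also explains why the strategy ignores the variance: $V$ enters only through the second moment of the salary, in a part of the cost that trading cannot change.

The separation relies on the stock being free of $V$. If the stock had Heston volatility, as proposed for future work in \cite{ZT}, then $\varpi_4$ would be random and a further argument would be needed.

\bigskip
\noindent\textbf{Appendix}

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}

\medskip
\emph{Step 1. Completing the square.} Let $\G$ be the time derivative plus the generator of $(\oX,\oL,V)$ when the amount $u$ is held. Thus $\G f$ is the drift of $f(s,\oX,\oL,V)$. The product rule applied to Eq.~\eqref{state} gives
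\begin{align*}
\G x&=\mu_Ax+\varpi_1u+\xi\ell,\\
\G(x^2)&=(2\mu_A+c_{AA})x^2+2(\varpi_1+\varpi_3)xu+\varpi_4u^2+2\xi x\ell,\\
\G(x\ell)&=(\mu_A+\mu_B+c_{AB})x\ell+(\varpi_1+\varpi_2)\ell u+\xi\ell^2 .
\end{align*}
Put $Q(s,x,\ell)=\varphi_1(s)x^2+\varphi_2(s)x+\varphi_5(s)x\ell$. By Eq.~\eqref{first} its coefficients are bounded, $\varphi_1$ is bounded below by a positive constant, and $Q(T,x,\ell)=(\gamma_1+\beta_1x)^2-\gamma_1^2$. We claim that, for almost every $s$,
\begin{equation}\label{square}
\G Q-\lambda Q+\lambda(\gamma_2+\beta_2x)^2=\varpi_4\varphi_1(u-u^*)^2+F(s,\ell).
\end{equation}
Indeed, the terms on the left that contain $u$ add up to $\varpi_4\varphi_1(u^2-2uu^*)$, so $u$ cancels. Expand $(u^*)^2$ by Eq.~\eqref{ustar}. The terms free of $x$ then cancel by Eq.~\eqref{F}, and the left side minus the right side is
\[
(\varphi_1'+a_1\varphi_1+\lambda\beta_2^2)x^2+(\varphi_2'+a_2\varphi_2+2\lambda\beta_2\gamma_2)x+(\varphi_5'+\bar a_5\varphi_5+2\xi\varphi_1)x\ell .
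\]
Each bracket vanishes by Eq.~\eqref{first}.

\medskip
\emph{Step 2. Moments of the salary.} For $p\ge1$ let $\psi_p$ solve
\begin{equation}\label{riccati}
\psi_p'=\tfrac12\sigma_V^2\psi_p^2+(p\sigma_V\rho_{LV}-\kappa)\psi_p+\tfrac12p(p-1),\qquad\psi_p(0)=0,
\end{equation}
so that $\psi_1=0$ and $\psi_2=\psi$. Fix $s\in[t,T]$. If $\psi_p$ exists on $[0,s-t]$, define
\[
M_p(\theta)=\oL(\theta)^p\exp\Big\{\psi_p(s-\theta)V(\theta)+\int_\theta^sg_p\big(y,\psi_p(s-y)\big)dy\Big\},\qquad t\le\theta\le s .
\]

\begin{propA}
If $s-t<T^*$, then $\E\sup_{[t,s]}\oL^2<\infty$, and $M_1$ and $M_2$ are martingales. In particular, $\E[\oL(s)^p]=M_p(t)$ for $p=1,2$.
\end{propA}

\begin{proof}
For constant $z$, It\^o's formula gives
\[
\G(\ell^pe^{zv})=\ell^pe^{zv}\Big\{g_p(\cdot,z)+v\big[\tfrac12\sigma_V^2z^2+(p\sigma_V\rho_{LV}-\kappa)z+\tfrac12p(p-1)\big]\Big\}.
\]
At $z=\psi_p(s-\theta)$, Eq.~\eqref{riccati} shows that the time derivative of the exponent in $M_p$ cancels the braces. So $M_p$ is a positive local martingale, and hence a supermartingale.

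Since $\psi_2$ exists on $[0,s-t]$, so does $\psi_q$ for some $q>2$, by continuous dependence on the parameter. The function $\chi_p=\psi_p/p$ solves
\[
\chi'=\tfrac p2\big(\sigma_V^2\chi^2+2\rho_{LV}\sigma_V\chi+1\big)-\kappa\chi-\tfrac12,\qquad\chi(0)=0 .
\]
The right side increases with $p$, because $|\rho_{LV}|<1$. Comparison of scalar differential equations gives $0=\chi_1\le\chi_2\le\chi_q$ on $[0,s-t]$. Let
\[
Z=\sup_{t\le\theta\le s}\oL(\theta)e^{\chi_q(s-\theta)V(\theta)} .
\]
The integrals of $g_p$ in $M_1$, $M_2$, $M_q$ are bounded and $V\ge0$. Hence, for some constant $C$,
\[
\oL\le Z,\qquad M_1\le CZ,\qquad M_2\le CZ^2,\qquad Z^q\le C\sup M_q .
\]
The maximal inequality for the positive supermartingale $M_q$ gives $\mathbb{P}(Z>z)\le CM_q(t)z^{-q}$ for $z>0$. As $q>2$, we get $\E Z^2<\infty$. Thus $\oL^2$, $M_1$ and $M_2$ are dominated by integrable random variables, and a local martingale so dominated is a martingale.
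\end{proof}

\emph{Step 3. Taking expectations.} We use the basic estimate for linear stochastic differential equations driven by time, Brownian motions and Poisson processes. If every integrand has the form $a(s)Y(s-)+b(s)$, with $a$ bounded and deterministic, $b$ predictable and $\E\int_t^Tb^2ds<\infty$, then each initial value gives a unique solution $Y$, and $\E\sup_{[t,T]}Y^2<\infty$.

By Proposition A with $s=T$, this applies to $\oX$ for every admissible $u$. It also applies to the equation obtained by inserting the feedback $u^*$ in Eq.~\eqref{state}, since $u^*$ is affine in $(x,\ell)$ with bounded coefficients. So the feedback defines exactly one strategy, and that strategy is admissible.

Now let $u$ be any admissible strategy, and evaluate $Q$ along $(s,\oX(s),\oL(s))$. The local martingale $DQ-\int_t^{\cdot}D(\G Q-\lambda Q)ds$ is dominated by a constant times the integrable random variable $1+\sup\oX^2+\sup\oL^2+\int_t^Tu^2ds$, so it is a martingale. Equating its expectations at $t$ and $T$, and using Eq.~\eqref{square} and the terminal value of $Q$, we obtain
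\[
J(u)=Q(t,x,\ell)+D(T)\gamma_1^2+\int_t^TD(s)\,\E F(s,\oL(s))\,ds+\E\int_t^TD\varpi_4\varphi_1(u-u^*)^2ds .
\]
Insert the two moments from Proposition A, noting that $g_1(\cdot,0)=\mu_B$. By Eq.~\eqref{second}, the two middle terms become $\varphi_3(t,v)\ell^2+\varphi_4(t)\ell+\varphi_6(t)$. Therefore
\[
J(u)=\varphi(t,x,\ell,v)+\E\int_t^TD\varpi_4\varphi_1\big[u(s)-u^*(s,\oX(s-),\oL(s-))\big]^2ds .
\]
Since $D\varpi_4\varphi_1>0$, we have $J(u)\ge\varphi$, with equality exactly when $u$ follows the feedback $u^*$ almost everywhere. This proves Theorem \ref{main}. \hfill$\square$

\bigskip
\noindent\textbf{Proofs of the remarks.} These are not needed for the theorem.

\medskip
\emph{The HJB identity in Remark \ref{rem:compare}.} By definition, $\Psi=\G\varphi-\lambda\varphi+\lambda(\gamma_2+\beta_2x)^2$ with $u=\pi x$. We have
\[
\varphi-Q=D(T)\gamma_1^2+\int_t^TD(s)\big[f_3(s)M_2(t)+f_4(s)M_1(t)+f_6(s)\big]ds .
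\]
For fixed $s$, regard $D(s)$ and $D(s)M_p(t)$ as functions of $(t,\ell,v)$. By the first computation in Proposition A, they are annihilated by $\G-\lambda$. Only the lower limit of the integral contributes, so $(\G-\lambda)(\varphi-Q)=-F(t,\ell)$. Adding Eq.~\eqref{square} gives $\Psi=\varpi_4\varphi_1(u-u^*)^2$.

\medskip
\emph{Remark \ref{rem:sharp}(a).} If $\xi\equiv0$, then $\varphi_5=f_3=f_4=0$. The salary drops out of Steps 1 and 3, and Step 2 is not needed.

Suppose that $\inf\xi>0$ and $t^*=t+T^*\le T$, and let $u$ be admissible. By linearity, $\oX(T)$ is the sum of the terminal wealth without contributions, which is square integrable, and
\[
Y=\int_t^T\xi(s)\oL(s)\mathscr{E}(s,T)ds .
\]
Here $\mathscr{E}(s,T)>0$ is the stochastic exponential of $A$ over $(s,T]$. It is independent of $\mathscr{F}_s$ and has mean $e^{\int_s^T\mu_A}$. Let $t\le\theta<t^*$, and let $c$ denote positive constants independent of $\theta$. Restricting the integral to $(\theta,t^*)$ and using the martingales $M_1$ gives $\E[Y\mid\mathscr{F}_\theta]\ge c(t^*-\theta)\oL(\theta)$. Since $g_2$ is bounded below for $z\ge0$, Jensen's inequality and Proposition A yield
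\[
\E Y^2\ge c(t^*-\theta)^2\,\E[\oL(\theta)^2]\ge c(t^*-\theta)^2e^{\psi(\theta-t)v}.
\]
The denominator in Eq.~\eqref{psi} is smooth near $T^*$ and vanishes there, so $\psi(\theta-t)\ge c/(t^*-\theta)$ for $\theta$ near $t^*$. Letting $\theta\uparrow t^*$ gives $\E Y^2=\infty$, and hence $J(u)=\infty$.

\medskip
\emph{Remark \ref{rem:sharp}(b).} We use the strict local martingale of Johnson and Helms \cite{Johnson}. Take $t=0$, $\xi=\lambda=\zeta=\sigma_\Pi=\eta_\Pi=j=\eta_S=0$, $\mu_S=\mu_\Pi=m$, $\sigma_{SS}=1$, $\beta_1=-1$ and $X_1^*>0$. Then $d\oX=u\,dW_S$, $\gamma_1>0$ and $\varphi=(x-\gamma_1)^2$. The weight $\pi=\oX$ on $[0,T]$ gives $d\oX=\oX^2dW_S$. For $x>0$, the process $1/\oX$ is then distributed as the norm of a three-dimensional Brownian motion started at distance $1/x$ from the origin. From $|z|^{-2}=\int_0^\infty e^{-a|z|^2}da$, a Gaussian integral and the substitution $w=(1+2as)^{-1/2}$, we find
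\[
\E[\oX(s)^2]=\frac1s\int_0^1e^{-(1-w^2)/(2sx^2)}dw\le\min\{1/s,\,2x^2\}.
\]
Thus $\E\int_0^T\pi^2ds<\infty$, while the cost is at most $1/T+\gamma_1^2$. For large $x$ this is less than $(x-\gamma_1)^2$.

\end{document}
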